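# Fine-Grained Identification of Recurrent ReLU Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the input-output map of a ReLU circuit determines all of its synapses. Bagherian et al. proved an identifiability guarantee for one hidden layer with a skip connection and nonnegative input weights, using queries that extend into the negative orthant. We extend their theorem to circuits whose hidden units are wired to each other in an arbitrary, unknown way, including feedback loops, and to restricted stimulus domains. For nondegenerate circuits in which each unit's on-set and off-set are connected, we find the exact criterion: every two hidden units must display all four joint on/off states. If they do, the original sign constraint identifies the circuit up to permutation and scaling. Each pair that does not contributes two free parameters. We also give explicit conditions on the weights under which the criterion holds, with any number of hidden units and a single recorded output.

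## 1 Introduction

Neural circuits are often studied by stimulating their inputs and recording their outputs, while the interneurons remain unobserved. A model fitted to such data can be read as a wiring diagram only if no other admissible model gives the same responses.

Motivated by the retina, Bagherian et al. [2, Theorem 1] proved such a guarantee for the network
$$f(x)=W_2\max(0,W_1x+b_1)+W_3x+b_2 .$$
They assume that $W_1$ has no zero row, that $W_2$ has no zero column, that the rows of $W_1$ are pairwise non-collinear, and that $W_1\ge 0$. The parameters are then determined up to permuting and rescaling hidden units. This model has no synapses between hidden units, whereas real interneurons, such as retinal amacrine cells, inhibit one another. This raises the question: *when can the synapses among unobserved neurons be recovered, if their wiring is unknown and may contain loops?*

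We answer this question for steady-state responses. Theorem 1 is an identifiability guarantee for any depth, any skip connections, and any feedback that yields a unique steady state. It contains the theorem of [2] as a special case. Theorem 2 describes the ambiguity that appears when our criterion fails, and shows that the criterion is necessary. Theorem 3 and Proposition 4 turn the hypotheses into conditions on the weights.

We close with a theoretical case study of a retina-style circuit with mutual inhibition, a rectified output and positive stimuli.

## 2 Related work

**Identifiability of feedforward networks.** Sussmann [17] treated shallow tanh networks. Shallow ReLU networks are now well understood [11, 13, 16], also on the nonnegative orthant [8].

The closest deep result is due to Rolnick and Körding [14]. They recover almost every fully connected, layered ReLU network whose activation boundaries are visible in the output and intersect for each pair of connected neurons. They also outline an extension to skip connections. Reading a network from its intersecting boundaries is their idea, and our visibility condition adapts their Linear Regions Assumption. Further sufficient conditions appear in [5, 9, 12].

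Grillo and Montúfar [10] prove that every layered architecture with input and hidden widths at least two has an open set of identifiable parameters. Gegenfurtner, Grillo and Montúfar [8] describe the generic fibers of three-layer bottleneck networks. Zhang and Bölcskei [20] study equivalence of feedforward networks through Łukasiewicz logic.

The geometric arguments in this literature use an ordering of the neurons: where two boundaries cross, only the later one bends. With feedback, both can bend, and there is no first layer from which to start. We replace induction over layers by a gluing argument, in the spirit of Billera's homological treatment of splines [3].

**Recurrent circuits.** Albertini and Sontag [1] identify recurrent networks with tanh-like activations from time-resolved behavior. Biswas and Fitzgerald [4] describe the weights of a threshold-linear network that are compatible with specified steady-state activities of its neurons. In our setting those activities are hidden. We are not aware of an earlier necessary and sufficient criterion for this problem.

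## 3 Problem Statement

Write $v^+=\max(0,v)$ and $v^-=\max(0,-v)$, entrywise. A *circuit* $\theta=(W_1,L,b_1,W_2,W_3,b_2)$ with $d$ inputs, $n$ hidden units and any number of outputs computes
$$u=W_1x+Lz+b_1,\qquad z=u^+,\qquad f(x)=W_2z+W_3x+b_2. \tag{1}$$
The matrix $L\in\mathbb R^{n\times n}$ holds the synapses between hidden units. We take its diagonal to be zero, since a self-connection of weight less than one can be absorbed by rescaling the unit's other inputs.

With $M=I-L$ and $y=u^-$, the first equation becomes
$$Mz-y=W_1x+b_1. \tag{2}$$
We always require $M$ to be a *P-matrix*, meaning that all its principal minors are positive. By a theorem of Samelson, Thrall and Wesler [15] (see also [6, Theorem 3.3.7]), a square matrix $M$ is a P-matrix if and only if
$$\Phi_M(v)=Mv^+-v^-$$
is a bijection. So the requirement says exactly that every drive produces a unique steady state.

The model includes all feedforward ReLU networks with arbitrary skip connections, for which $L$ is strictly triangular. It also includes ReLU monotone equilibrium networks [19].

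We observe $f$ on a nonempty, open, connected and simply connected set $\Omega\subset\mathbb R^d$. Examples are $\mathbb R^d$, the positive orthant, and a small ball. The goal is to recover $n$ and $\theta$.

**Summary of domain knowledge.** We use the following facts about the circuit:

1. Its hidden units are ReLUs.
2. Its steady state is unique.
3. Its synapses from inputs to hidden units are excitatory.

No knowledge of depth, width or wiring is used.

## 4 Theoretical Analysis

The *wall* of unit $i$ is $H_i=\{x\in\Omega:u_i(x)=0\}$. A *state* is a pair $a=(i,\pm)$, and $\bar a$ is the opposite state of the same unit. Put
$$h_{(i,+)}=z_i,\qquad h_{(i,-)}=y_i,\qquad O_a=\{x\in\Omega:h_a(x)>0\}.$$
Thus $O_{(i,+)}$ and $O_{(i,-)}$ are the on-set and off-set of unit $i$.

At a stimulus $x$, let $S=S(x)$ be the set of units with $u_i>0$, and let $T=T(x)$ be the set with $u_i=0$. The units in $T$ interact, directly and through active units, via the Schur complement
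$$M(x)=M_{TT}-M_{TS}M_{SS}^{-1}M_{ST}.$$
We say that a set has dimension at most $k$ if finitely many $k$-dimensional affine subspaces cover it. For $k<0$ this means that it is empty.

**Definition 4.1.** A circuit is *nondegenerate* if the following hold.

- **(N1)** Each $u_i$ takes both signs on $\Omega$, and $f$ is not locally affine at any $x\in\Omega$ with $|T(x)|=1$.
- **(N2)** Any two walls meet in dimension at most $d-2$. The set of $x\in\Omega$ at which $|T(x)|\ge3$ and $M(x)$ is not diagonal has dimension at most $d-3$.

**Definition 4.2.** A circuit is *connected* if every $O_a$ is connected. For states $c,a$ of different units, write $c\prec a$ if $O_c\cap O_{\bar a}=\emptyset$. Two units are *nested* if such a relation holds between their states, that is, if one of their four joint on/off states never occurs.

We can now state the main result. All proofs are in the Appendix.

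**Theorem 1.** *Let $\theta$ be a circuit such that:*

*(i) $\theta$ is nondegenerate;*

*(ii) $\theta$ is connected and no two hidden units are nested;*

*(iii) $W_1\ge0$, and $W_1$ has no zero row.*

*Let $\theta'$ be a nondegenerate circuit, of any size and wiring, with $W_1'\ge0$ and $f'=f$ on $\Omega$. Then $n'=n$, and there are a permutation matrix $P$ and a positive diagonal matrix $D$ such that*
$$W_1'=DPW_1,\qquad b_1'=DPb_1,\qquad L'=DPLP^{-1}D^{-1},$$
$$W_2'=W_2P^{-1}D^{-1},\qquad W_3'=W_3,\qquad b_2'=b_2 .$$
*Zero rows of $W_1$ may be allowed if $L$ and $L'$ are both nonnegative or both nonpositive.*

To recover the theorem of [2], take $L=0$ and $\Omega=\mathbb R^d$. Under its hypotheses the walls are pairwise non-parallel hyperplanes, $f$ bends along each of them, the sets $O_a$ are half-spaces, and every $M(x)$ is an identity matrix. So (i)–(iii) hold. Even for these networks the conclusion is stronger, because it also excludes nondegenerate deep and recurrent alternatives.

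The next theorem describes the effect of nested pairs. It uses no sign constraint.

**Theorem 2.** *Let $\theta$ be nondegenerate and connected, with $\nu$ nested pairs. Then there are exactly $2\nu$ relations $c\prec a$, and the following hold.*

*(a) Let $\theta'$ be nondegenerate and connected, with $f'=f$ on $\Omega$. Then $n'=n$. After renumbering the units of $\theta'$ and exchanging the two state labels of some of them,*
$$h'_a=s_a\Big(h_a+\sum_{c\prec a}t_{ac}h_c\Big)\quad\text{on }\Omega \tag{3}$$
*for all $a$, with $s_a>0$ and $t\in\mathbb R^{2\nu}$.*

*(b) Every sufficiently small $t\ge0$ is realized in (3) by a nondegenerate connected circuit $\theta_t$ computing $f$ on $\Omega$. The family is continuous, $\theta_0=\theta$, and no two of its members are related by permutation and scaling.*

*In particular, a nondegenerate connected circuit whose input weights are strictly positive satisfies the conclusion of Theorem 1 if and only if it has no nested pair.*

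**Discussion of preconditions and assumptions.** Condition (N1) says that each unit switches, and that the switch is visible in the output. Condition (N2) is a general position requirement. Theorem 2 shows that nesting must be excluded. The following identities show the role of the other hypotheses. In each, the two sides are inequivalent circuits, and only the named hypothesis fails.

- *Visibility in (N1).* The circuits $x_1^++(x_2-x_1^+)^+$ and $x_2^++(x_1-x_2^+)^+$ both compute $\max(0,x_1,x_2)$.
- *The second clause of (N2).* We have
$$x_1^++2x_2^++(x_1+2x_2+x_1^+-x_2^+)^+=(x_1+x_2)^++2x_2^++\big(x_1-x_2^++(x_1+x_2)^+\big)^+.$$
Both sides have the walls $x_1=0$, $x_2=0$ and $x_1+x_2=0$. Both take the values $1,3,3,2,0,0$ at $(1,-1),(1,0),(0,1),(-1,1),(-1,0),(0,-1)$.
- *Connectedness.* On $\mathbb R$, we have $x^++(x-2x^++1)^+=(x+1)^+-x^++(x-1)^+$.
- *The sign constraint.* On $\mathbb R$, we have $x^+=(-x)^++x$.

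The results have limits. As in [2], they concern exact responses and give no sample complexity. The criterion is necessary and sufficient only within the nondegenerate connected class. Our results also do not subsume those for a known layered architecture, where fewer intersections are needed because most connections are excluded in advance.

**Connection to identifiability in other systems.** Equation (2) is a linear complementarity problem. Exchanging $z_i$ with $y_i$ for a set of units is Tucker's principal pivot transform [18], which leaves $f$ unchanged once the readout is adjusted. Our proof shows that, without nesting, these $2^n$ pivots are the only ambiguity beyond permutation and scaling. The constraint $W_1\ge0$ removes every nontrivial pivot.

Rolnick and Körding [14] observed that one of the four ways for two boundaries to miss each other creates an ambiguity, while the other three may or may not. Theorem 2 shows that, in our class with unknown wiring, all four do.

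## 5 Practical Considerations

We now express hypotheses (i) and (ii) through the weights. Let $G$ be a diagonal matrix of gains in $[0,1]$. The determinant of $I-LG$ is affine in each gain, and it is a principal minor of $M$ when all gains are $0$ or $1$. Hence it is positive. The rows of $(I-LG)^{-1}W_1$ are the effective receptive fields at gain $G$.

**Definition 5.1.** The pair $(W_1,L)$ is *$k$-separated* if, for every such $G$, any $k$ or fewer rows of $(I-LG)^{-1}W_1$ are linearly independent.

### 5.1 Non-collinear effective receptive fields suffice

Fix any sparsity pattern for $W_2$ that permits at least one entry in each column. A single output is allowed. Below, *generic* means outside a finite union of proper linear subspaces.

**Theorem 3.** *Fix $W_1$ and $L$. Hypotheses (i) and (ii) of Theorem 1 hold for generic $W_2$ with the given pattern in each of the following cases.*

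*(a) $(W_1,L)$ is 2-separated, $\Omega=\mathbb R^d$, and $b_1$ is generic.*

*(b) $(W_1,L)$ is 3-separated, $\Omega$ is convex, and $b_1=-W_1x_*$ for some $x_*\in\Omega$.*

*(c) $W_1$ has rank $n$, $\Omega=\mathbb R^d$, and $b_1$ is arbitrary.*

*In case (c), whenever (i) holds, every circuit with at most $n$ hidden units that computes $f$ is automatically nondegenerate.*

### 5.2 Sparse or moderate coupling gives separation

Call $j$ an *ancestor* of $i$ if a directed path of nonzero synapses in $L$ leads from $j$ to $i$.

**Proposition 4.** *Each of the following implies that $(W_1,L)$ is $k$-separated.*

*(A) For any $k$ or fewer units, the rows of $W_1$ belonging to them and their ancestors are linearly independent.*

*(B) The rows $w_i$ of $W_1$ have unit length, and*
$$\rho+\frac{k\mu}{1+\mu}<1,\qquad\text{where }\ \rho=\max_i\sum_j|L_{ij}|,\quad \mu=\max_{i\ne j}|\langle w_i,w_j\rangle| .$$

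Condition (A) places no bound on synaptic strength, and (B) places no restriction on the wiring. For $k=2$, condition (B) reads
$$\rho<\frac{1-\mu}{1+\mu}.$$
At $L=0$ this is exactly the non-collinearity assumption of [2]. It allows arbitrarily many hidden units already for $d=2$.

## 6 Case study on a retina-style circuit

Let the inputs be bipolar cells, the hidden units amacrine cells, and the single output a ganglion cell. Then $W_1\ge0$ and $W_2\le0$, and mutual inhibition gives $L\le0$. Suppose that only positive stimuli are available and that only the firing rate $f^+$ is recorded. None of these three features (mutual inhibition, positive stimuli, a rectified output) is covered by the theorem of [2].

As an idealization, assume that the amacrine cells sit at threshold at a background stimulus $x_*>0$, and that $f(x_*)>0$. Let $\Omega$ be any ball around $x_*$ on which $x>0$ and $f>0$. On this ball the recorded rate equals $f$.

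Normalize the rows of $W_1$, and suppose that $\rho<(1-2\mu)/(1+\mu)$. Then Proposition 4(B) and Theorem 3(b) apply. For generic $W_2$, Theorem 1 identifies the number of amacrine cells and every synapse, up to permutation and scaling, among all circuits that are nondegenerate on $\Omega$ and have excitatory inputs. The stimuli may have arbitrarily low contrast.

## 7 Conclusion

Identifiability under a sign constraint survives unknown depth, skip connections and feedback. Within the nondegenerate connected class, the only obstruction is a pair of neurons that the stimuli never drive into one of their four joint states. Finite-sample guarantees, and an exact criterion for circuits with invisible or disconnected walls, remain to be found.

## A Appendix

The plan is to show that $f$ determines the function space
$$U=\operatorname{span}\{1,x_1,\dots,x_d,z_1,\dots,z_n\}$$
on $\Omega$, first locally and then globally. The individual activities are then located inside $U$ by the sets on which they vanish.

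### A.1 Preliminaries

Principal submatrices of a P-matrix are P-matrices. So are its Schur complements, whose principal minors are ratios of principal minors. For a P-matrix $M$, the map $\Phi_M^{-1}$ is linear on each of finitely many closed convex cones covering the space. It is therefore Lipschitz and positively homogeneous. In particular $u$ and $f$ are continuous and piecewise affine.

Fix $x_0\in\Omega$. Put $S=S(x_0)$, $T=T(x_0)$ and $q=W_1x+b_1$. Near $x_0$ we have $y_S=0$, and $z_i=0$ for $i\notin S\cup T$. So (2) gives, near $x_0$,
$$z_S=M_{SS}^{-1}(q_S-M_{ST}z_T),\qquad M(x_0)z_T-y_T=\ell(x), \tag{4}$$
where $\ell=q_T-M_{TS}M_{SS}^{-1}q_S$ is affine and $\ell(x_0)=0$. Equivalently, $u_T=\Phi_{M(x_0)}^{-1}\circ\ell$.

Let $K$ be the set of points of $\Omega$ at which $f$ is not locally affine. It is closed in $\Omega$ and contained in $\bigcup_iH_i$.

In Sections A.2–A.5, the circuits $\theta$ and $\theta'$ are nondegenerate. Their walls have empty interior. Otherwise (N2) would give an open set on which $|T(x)|=1$, and $f$ is affine on some open part of that set, contradicting (N1).

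Let $Z$ be a finite union of affine subspaces of codimension at least three that covers the exceptional sets in (N2) for the circuits under discussion. For $X\subset\Omega$, write $X^\circ=X\setminus Z$. We use two standard general position facts: if $V\subset\Omega$ is open and connected, then $V^\circ$ is connected and dense in $V$; and $\Omega^\circ$ is simply connected.

### A.2 Local structure

**Lemma 5.** *Let $x_0\in\Omega^\circ$ and $T=T(x_0)$. On every sufficiently small open ball $B$ centered at $x_0$, the following hold.*

*(a) The functions $1,x_1,\dots,x_d$ and $z_i$ $(i\in T)$ form a basis of $U|_B$.*

*(b) Each unit in $T$ takes both states, and any two take all four joint states. Also, $K\cap B=\bigcup_{i\in T}H_i\cap B$.*

*(c) If $\theta'$ also computes $f$, then $U'|_B=U|_B$, and the two circuits have the same family of walls in $B$.*

*Proof.* The functions in (a) span $U|_B$ by (4). There are two cases.

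*Case $|T|\neq2$.* Here $M(x_0)$ is diagonal. So for $i\in T$, the function $z_i$ is a positive multiple of $\ell_i^+$, and $y_i=\ell_i^-$. Each $\ell_i$ is nonconstant, because $H_i$ has empty interior. The hyperplanes $\{\ell_i=0\}$ pass through $x_0$ and are distinct by (N2), so their normals are pairwise independent. This gives the claims about states.

At a general point of its hyperplane, $z_i$ is the only function in (a) that is not differentiable. This gives independence. Moreover, $U|_B$ is spanned by the affine functions and the $|\ell_i|$, so it depends only on the hyperplanes.

*Case $T=\{i,j\}$.* On $B$ we have $H_i\cap H_j=\{\ell=0\}$, so $\ell$ has rank two by (N2). The images of the four quadrants under $\Phi_{M(x_0)}$ are convex cones that tile the plane. Their preimages under $\ell$ cut $B$ into four wedges around the edge $\{\ell=0\}$, one for each joint state. The wedges are separated by four half-hyperplanes. Two of these belong to the same wall exactly when they do not bound a common wedge.

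Let $\mathcal C$ be the space of continuous functions on $B$ that are affine on each wedge. Restriction to the edge maps $\mathcal C$ onto the affine functions on the edge, a space of dimension $d-1$. An element of the kernel is a linear function of $\ell$ on each wedge. It is therefore a continuous function of $(u_i,u_j)$ that is linear on each quadrant. So the kernel has basis $z_i,y_i,z_j,y_j$, and $\dim\mathcal C=d+3$.

These four functions and the affine functions lie in $U|_B$, and $U|_B\subset\mathcal C$. Hence $U|_B=\mathcal C$, and the $d+3$ spanning functions in (a) are independent.

In both cases, the points lying on exactly one wall are dense in $\bigcup_{i\in T}H_i\cap B$. Since $K$ is closed, (N1) completes the proof of (b).

For (c), the set $B\setminus K$ has $1$, $2$, $4$, or at least $6$ components, according as $|T|$ is $0$, $1$, $2$, or at least $3$. Thus $K$ determines which case occurs. In each case, the walls and $U|_B$ were described above in terms of $K\cap B$ alone. Finally, $K$ depends only on $f$. ∎

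Let $E$ be the space of affine functions $e(x,z)$ of *independent* variables $(x,z)\in\mathbb R^d\times\mathbb R^n$. Write $\hat e(x)=e(x,z(x))$, so that $\hat e\in U$. Define
$$e_{(i,+)}=z_i,\qquad e_{(i,-)}=(Mz-W_1x-b_1)_i ,$$
so that $\hat e_a=h_a$. Put $A(x)=\{a:x\in O_{\bar a}\}$.

Since $M_{SS}$ is invertible, the elements $e_a$ with $a\in A(x)$, together with $1,x_1,\dots,x_d$ and $z_i$ $(i\in T(x))$, form a basis of $E$. The first group evaluates to zero near $x$. If $x\in\Omega^\circ$, the second group evaluates to independent functions on every neighborhood of $x$, by Lemma 5(a). Hence, for $x\in\Omega^\circ$,
$$\hat e=0\text{ near }x\iff e=\sum_{a\in A(x)}\lambda_ae_a,\ \text{ with unique coefficients }\lambda_a. \tag{5}$$

**Lemma 6.** *If $\hat e$ vanishes on a nonempty connected open set $V\subset\Omega$, then $e=\sum_a\lambda_ae_a$, where $\lambda_a\ne0$ only if $V^\circ\subset O_{\bar a}$.*

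*Proof.* For $x\in V^\circ$, let $\lambda(x)\in\mathbb R^{2n}$ be the coefficient vector in (5), extended by zeros. For $\tilde x$ near $x$ we have $A(x)\subset A(\tilde x)$, so uniqueness gives $\lambda(\tilde x)=\lambda(x)$. Thus $\lambda$ is constant on the connected set $V^\circ$. If $\lambda_a\ne0$, then $a\in A(x)$ for all $x\in V^\circ$. ∎

Take $V=\Omega$. Each unit takes both signs, so $e\mapsto\hat e$ is injective. Therefore
$$1,x_1,\dots,x_d,z_1,\dots,z_n\ \text{ is a basis of }U. \tag{6}$$

### A.3 From local to global

In this subsection $\theta$ is connected. For $a=(i,\pm)$, put
$$Q_a=\Omega^\circ\setminus O_{\bar a}=O_a^\circ\cup H_i^\circ .$$
By Lemma 5(b), this is the closure of $O_a^\circ$ in $\Omega^\circ$. Hence it is connected.

**Lemma 7.** *Suppose that a continuous function $g$ on $\Omega$ agrees, near each point of $\Omega^\circ$, with some element of $U$. Then $g\in U$. Consequently $U'\subset U$ whenever $\theta'$ computes $f$.*

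*Proof.* Cover $\Omega^\circ$ by open balls $B_\alpha\subset\Omega^\circ$ on which $g=\hat p_\alpha$, with $p_\alpha\in E$. Each nonempty overlap $B_\alpha\cap B_\beta$ is connected, so Lemma 6 gives
$$p_\alpha-p_\beta=\sum_a\lambda^{\alpha\beta}_ae_a,$$
where $\lambda_a^{\alpha\beta}\neq0$ only if $B_\alpha\cap B_\beta\subset O_{\bar a}$. Whenever three balls have a common point, uniqueness in (5) gives $\lambda^{\alpha\beta}+\lambda^{\beta\gamma}=\lambda^{\alpha\gamma}$.

We claim that $\lambda^{\alpha\beta}=\kappa^\alpha-\kappa^\beta$ for constant vectors $\kappa^\alpha\in\mathbb R^{2n}$. Take a smooth partition of unity $(\chi_\gamma)$ subordinate to the cover, and put $\psi_\alpha=\sum_\gamma\chi_\gamma\lambda^{\alpha\gamma}$ on $B_\alpha$. Then $\psi_\alpha-\psi_\beta=\lambda^{\alpha\beta}$ on overlaps. So the forms $d\psi_\alpha$ glue to a closed one-form on $\Omega^\circ$. By simple connectivity this form equals $d\psi$ for some $\psi$. The constants $\kappa^\alpha=\psi_\alpha-\psi$ prove the claim.

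Fix $a$. If $B_\alpha\cap B_\beta$ meets $Q_a$, then $\lambda^{\alpha\beta}_a=0$. So assigning $\kappa_a^\alpha$ to the points of $Q_a\cap B_\alpha$ defines a locally constant function on $Q_a$. This function is constant, because $Q_a$ is connected. Subtract its value from every $\kappa^\alpha_a$. After this, $\kappa_a^\alpha\ne0$ only if $B_\alpha\subset O_{\bar a}$, in which case $h_a=0$ on $B_\alpha$.

Do this for every $a$, and consider the elements
$$p_\alpha-\sum_a\kappa_a^\alpha e_a\in E .$$
They agree for overlapping balls. Since $\Omega^\circ$ is connected, they all equal a single $p\in E$. On each $B_\alpha$ we have $\hat p=\hat p_\alpha=g$. By continuity, $g=\hat p$ on $\Omega$.

The last assertion follows from Lemma 5(c). ∎

**Lemma 8.**

*(a) Each $H_i^\circ$ is nonempty and connected.*

*(b) Two units $i\ne k$ are nested if and only if $H_i^\circ\cap H_k^\circ=\emptyset$. In that case exactly one joint state is missing.*

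*(c) If $c\prec a=(i,\pm)$, then $h_c=0$ near every point of $H_i^\circ$.*

*(d) If $\theta'$ computes $f$, then for each $i$ there is a unique $\sigma(i)$ such that $H_i$ and $H'_{\sigma(i)}$ coincide near every point of $H_i^\circ$.*

*Proof.* (a) The function $u_i$ takes both signs on the connected set $\Omega^\circ$, so $H_i^\circ\neq\emptyset$. For connectedness we use the classical unicoherence argument.

Let $a=(i,+)$, so that $H_i^\circ=Q_a\cap Q_{\bar a}$. Suppose that this set is the disjoint union of nonempty closed sets $F_0$ and $F_1$. Choose a continuous $\tau:\Omega^\circ\to[0,\pi]$ equal to $0$ on $F_0$ and to $\pi$ on $F_1$. Define a map to $\mathbb R/2\pi\mathbb Z$ by $\tau$ on $Q_a$ and by $-\tau$ on $Q_{\bar a}$. It is continuous, so by simple connectivity it lifts to a real function $\varphi$.

The continuous functions $\varphi-\tau$ on $Q_a$ and $\varphi+\tau$ on $Q_{\bar a}$ take values in $2\pi\mathbb Z$. Hence they are constant. So $\tau$ is constant on $H_i^\circ$, a contradiction.

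(b) If the walls meet in $\Omega^\circ$, all four joint states occur by Lemma 5(b). Otherwise, by (a), $H_i^\circ\subset O_{(k,s)}$ and $H_k^\circ\subset O_{(i,r)}$ for some signs $s,r$. By Lemma 5(b), the three joint states that involve $(k,s)$ or $(i,r)$ all occur. The connected set $O_{(k,-s)}^\circ$ misses $H_i$, so $u_i$ has only one sign on it. Thus the fourth joint state is missing.

(c) Let $x\in H_i^\circ$. By (b), $x$ is not on the wall of the unit of $c$. It is not in $O_c$ either, because it lies in the closure of $O_{\bar a}$. So it lies in the open set $O_{\bar c}$.

(d) By Lemma 5(c), each $x\in H_i^\circ$ has an index $j$ with $H_i=H_j'$ near $x$. This index is unique by (N2), since $H_i$ contains a piece of a hyperplane in every neighborhood of $x$. It is therefore locally constant along $H_i^\circ$, and hence constant by (a). ∎

### A.4 Proof of Theorem 2

By Lemma 8(b), a nested pair has exactly one empty intersection $O_c\cap O_{\bar a}$. This gives the two relations $c\prec a$ and $\bar a\prec\bar c$. So there are $2\nu$ relations in all.

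**Part (a).** Apply Lemma 8(d) in both directions. By (N2), the two resulting maps are mutually inverse. So $n'=n$, and after renumbering, $(H_i')^\circ=H_i^\circ$ for all $i$.

For each circuit, the two components of $\Omega^\circ\setminus H_i$ are the on-set and off-set of unit $i$, with $Z$ removed. After exchanging state labels where necessary, we therefore have $(O'_a)^\circ=O_a^\circ$ for all $a$.

By Lemma 7, $h'_a\in U$. This function vanishes on the connected open set $O_{\bar a}$. By Lemma 6, it is a combination of those $h_c$ with $O_c\cap O_{\bar a}=\emptyset$, that is, with $c=a$ or $c\prec a$.

Let $a$ be a state of unit $i$. Near a point of $H_i^\circ$, only the term $h_a$ survives, by Lemma 8(c). Since $h_a'>0$ on $O_a^\circ$, the coefficient of $h_a$ is positive. This proves (3).

**Part (b).** For $t\ge0$, put
$$g_a=h_a+\sum_{c\prec a}t_{ac}h_c .$$
Then $g_a\ge h_a\ge0$, and $g_a=0$ on $O_{\bar a}$. So $g_ag_{\bar a}=0$ on a dense subset of $\Omega$, and hence on all of $\Omega$.

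Set $\tilde z_i=g_{(i,+)}$. For small $t$, the functions $1,x_1,\dots,x_d,\tilde z_1,\dots,\tilde z_n$ form a basis of $U$, by (6). Expand
$$g_{(i,-)}=(C\tilde z-Wx-b)_i .$$
The coefficients $(C,W,b)$ depend continuously on $t$ and equal $(M,W_1,b_1)$ at $t=0$. Thus $C$ is a P-matrix for small $t$.

Let $\Delta$ be the diagonal matrix with entries $1/C_{ii}$, and put $\tilde y_i=g_{(i,-)}/C_{ii}$. Then $\tilde z$ and $\tilde y$ are nonnegative, $\tilde z_i\tilde y_i=0$ for all $i$, and
$$\Delta C\,\tilde z-\tilde y=\Delta Wx+\Delta b .$$
So on $\Omega$, the vector $\tilde z-\tilde y$ is the steady state of the circuit with hidden weights $I-\Delta C$, input weights $\Delta W$ and bias $\Delta b$. Expanding the components of $f$ in the same basis gives its output weights and output bias. This defines $\theta_t$, continuously in $t$, with $\theta_0=\theta$.

We now check its properties. Since $g_a\ge h_a$, its walls satisfy $\tilde H_i\subset H_i$. By Lemma 8(c), $g_{(i,\pm)}=h_{(i,\pm)}$ near each point of $H_i^\circ$. So $\theta_t$ and $\theta$ have the same walls, on-sets and off-sets in $\Omega^\circ$. It follows that $\theta_t$ is connected and satisfies the first clauses of (N1) and (N2).

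Near a point lying on only one wall $\tilde H_i$, that wall is a hyperplane, by (4). The point is therefore a limit of points of $H_i^\circ\subset K$, so it lies in $K$. This completes (N1).

At $x\in\Omega^\circ$ the two circuits have the same set $T$, and near $x$ we have $\tilde z_T=z_T$ and $\tilde y_T=\Delta_{TT}y_T$. Comparing the two versions of (4) and using Lemma 5(a) gives $\tilde M(x)=\Delta_{TT}M(x)$. This completes (N2).

Finally, suppose that $\theta_t$ and $\theta_{t'}$ are related by permutation and scaling. The sets $O_a^\circ$ are pairwise distinct, so for every $a$ the two versions of $g_a$ are proportional. The state $a$ and all $c\prec a$ belong to $A(x)$ for any $x\in O_{\bar a}$ lying on no wall. So the corresponding functions $h_a,h_c$ are linearly independent, by (5) and (6). Hence $t=t'$.

The last sentence of Theorem 2 follows from (b), since strict positivity of $W_1$ persists for small $t$, together with Theorem 1. The proof of Theorem 1 below uses only part (a). ∎

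### A.5 Proof of Theorem 1

**Step 1: $\theta'$ is connected.** Lemma 7 and (6) give $n'\le n$. For $i\ne k$, Lemma 8(b) provides a point of $H_i^\circ\cap H_k^\circ$. The two walls differ in every neighborhood of this point, so $\sigma(i)\ne\sigma(k)$. Hence $\sigma$ is a bijection.

Let $x\in(H'_{\sigma(i)})^\circ$. By Lemma 5(c), some $H_k$ coincides with $H'_{\sigma(i)}$ near $x$. Then $\sigma(k)=\sigma(i)$, so $k=i$. Thus $(H'_{\sigma(i)})^\circ=H_i^\circ$.

So $u'_{\sigma(i)}$ has a constant nonzero sign on each of the two connected sets $O^\circ_{(i,\pm)}$. These signs are opposite, by (N1). Every on-set and off-set of $\theta'$ therefore has a dense connected subset, and is itself connected.

**Step 2: the sign constraint excludes pivots.** Apply Theorem 2(a) with $\nu=0$, and renumber the units of $\theta'$. The units split into two sets $F$ and $R$ such that, up to a positive factor in each entry,
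$$(z_i',y_i')=(y_i,z_i)\ \ \text{for } i\in F,\qquad (z_i',y_i')=(z_i,y_i)\ \ \text{for } i\in R.$$
Suppose that $F\neq\emptyset$. Write $y'_F=\Lambda z_F$ and $z'_R=\Gamma z_R$, with $\Lambda$ and $\Gamma$ positive diagonal. Rows $F$ of (2), for the two circuits, give
$$y_F'=\Lambda M_{FF}^{-1}\big(y_F+L_{FR}z_R+W_{1,F}\,x+b_{1,F}\big),$$
$$y'_F=M'_{FF}z'_F-L'_{FR}z'_R-W'_{1,F}\,x-b'_{1,F}.$$
By (6) for $\theta'$, the constant $1$ and the entries of $x$, $y_F$ and $z_R$ are linearly independent. Comparing coefficients,
$$W'_{1,F}=-\Lambda M_{FF}^{-1}W_{1,F},\qquad L'_{FR}\,\Gamma=-\Lambda M_{FF}^{-1}L_{FR}. \tag{7}$$

Observe that if $v\ge0$ and $p=-M_{FF}^{-1}v\ge0$, then $v=0$. Indeed,
$$\Phi_{M_{FF}}(p)=-v=\Phi_{M_{FF}}(-v),$$
so $p=-v$ by injectivity, and both vectors vanish.

Apply this observation to the columns in (7). Since $W_1\ge0$ and $W_1'\ge0$, we get $W_{1,F}=0$, contradicting (iii).

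In the variant that allows zero rows, $L$ and $L'$ have a common sign. The same observation, applied to the columns of $L_{FR}$ or of $-L_{FR}$, then also gives $L_{FR}=0$. So $u_F=\Phi_{M_{FF}}^{-1}(b_{1,F})$ is constant, contradicting (N1). In both cases, $F=\emptyset$.

**Step 3: reading off the parameters.** In the original numbering we now have $z'=DPz$ and $y'=\tilde DPy$, with $D$ and $\tilde D$ positive diagonal. Substituting into (2) and using (6) gives
$$M'DP=\tilde DPM,\qquad W_1'=\tilde DPW_1,\qquad b_1'=\tilde DPb_1 .$$
Both $M'$ and $PMP^{-1}$ have unit diagonal, so $\tilde D=D$. This gives the formulas for $W_1'$, $b_1'$ and $L'$. Comparing coefficients in $f'=f$ gives the remaining three. ∎

### A.6 Proof of Theorem 3

If $W_1$ has rank $n$, then $(W_1,L)$ is $k$-separated for every $k$. So the pair is 2-separated in all three cases.

**States and connectedness on $\mathbb R^d$.** Let $\phi_\varepsilon(s)=(s+\sqrt{s^2+\varepsilon^2})/2$. Then $0<\phi_\varepsilon'<1$ and $|\phi_\varepsilon(s)-s^+|\le\varepsilon/2$. The map $v\mapsto v-L\phi_\varepsilon(v)$ has Jacobians of the form $I-LG$, whose inverses are uniformly bounded by compactness.

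By Hadamard's global inverse function theorem, a smooth self-map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. So the smoothed circuit has a smooth steady state $u^\varepsilon(x)$, with Jacobians of the form $(I-LG)^{-1}W_1$. Moreover,
$$\Phi_M(u^\varepsilon)-\Phi_M(u)=L\big(\phi_\varepsilon(u^\varepsilon)-(u^\varepsilon)^+\big).$$
Since $\Phi_M^{-1}$ is Lipschitz, $\delta_\varepsilon=\sup_x\|u^\varepsilon(x)-u(x)\|_\infty$ is finite and tends to $0$ with $\varepsilon$.

Let $J$ be a set of one or two units. By 2-separation and compactness, the pseudoinverse of the Jacobian of $u_J^\varepsilon$ is a smooth, bounded right inverse. Applying it to a fixed $\xi\in\mathbb R^J$ gives a complete vector field on $\mathbb R^d$, along whose flow $u^\varepsilon_J$ moves with constant velocity $\xi$. Hence $u_J^\varepsilon$ is onto, and $u_J$ takes every strict sign pattern. So each unit takes both signs, and no pair is nested.

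Now let $p,p'\in O_{(i,+)}$. Choose $\varepsilon$ with $2\delta_\varepsilon<\min(u_i(p),u_i(p'))$. Run the flow for $J=\{i\}$ and $\xi=1$ until $u_i^\varepsilon>\delta_\varepsilon$ on the whole image of the segment $[p,p']$. This image and the trajectories of the two endpoints form a path from $p$ to $p'$. Along it $u_i^\varepsilon>\delta_\varepsilon$, so $u_i>0$. Off-sets are handled in the same way, with $\xi=-1$.

**Passing to $\Omega$ in case (b).** Here $u(x_*+v)$ is positively homogeneous in $v$. So every sign pattern that occurs in $\mathbb R^d$ occurs arbitrarily near $x_*$.

Given two points of $\Omega$ at which a unit has the same state, join them by a path in $\mathbb R^d$ along which it keeps that state. Shrink this path toward $x_*$ until it lies in $\Omega$. Then reconnect it to the two points by radial segments, which lie in $\Omega$ by convexity.

**Condition (N2).** On each of finitely many polyhedra covering $\mathbb R^d$, we have $u=(I-LG)^{-1}(W_1x+b_1)$ with gains in $\{0,1\}$. So under $k$-separation, any $j\le k$ walls meet in dimension at most $d-j$. This proves (N2) in cases (b) and (c), and its first clause in case (a).

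In case (a), three walls meet at $x$ only if $W_1x+b_1$ lies in $\Phi_M(\{v:v_J=0\})$ for some triple $J$. These sets are covered by finitely many linear subspaces $Y\subset\mathbb R^n$ of codimension three.

- If $\operatorname{im}W_1+Y=\mathbb R^n$, then $\{x:W_1x+b_1\in Y\}$ has codimension three.
- Otherwise this set is empty, unless $b_1$ lies in the proper subspace $\operatorname{im}W_1+Y$.

So (N2) holds for generic $b_1$.

**Visibility.** Suppose that $T(x)=\{i\}$, and let $S=S(x)$. By (4), near $x$ the vector $z$ is an affine function plus $z_iv$, where $v_i=1$, $v_S=-M_{SS}^{-1}M_{Si}$, and the other entries of $v$ are zero. Also, $z_i$ is a positive multiple of $\ell^+$, and $\ell$ is nonconstant because $H_i$ has dimension at most $d-1$.

So $f$ fails to be locally affine at $x$ exactly when $W_2v\ne0$. There are finitely many such vectors $v$, and they depend only on $L$. Each has $v_i=1$, and column $i$ of $W_2$ has a permitted entry. Hence each equation $W_2v=0$ defines a proper subspace of the permitted matrices. This proves (N1) for generic $W_2$.

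**The last assertion.** In case (c), the map $u:\mathbb R^d\to\mathbb R^n$ is continuous, open and onto. So the points on exactly one wall are dense in $\bigcup_iH_i$, and (N1) gives $K=\bigcup_iH_i$. The components of $\mathbb R^d\setminus K$ are the $2^n$ open convex regions on which the strict sign pattern of $u$ is constant.

Let $\theta'$ compute $f$, with $n'\le n$, and let $v\in\ker W_1'$. Then $f(x+sv)=f(x)+sW_3'v$ for all $x$ and $s$, so $K$ is invariant under translation along $v$. Near a point with $S=\emptyset$ and $T=\{i\}$, the set $K$ is a hyperplane whose normal is row $i$ of $W_1$. Hence $W_1v=0$.

It follows that $W_1'$ has rank $n'=n$. So $\theta'$ satisfies (N2), each of its units takes both signs, and it also has $2^n$ open convex regions with dense union.

Each region of $\theta'$ avoids $K$, so it lies in a region of $\theta$. By density and counting, each region of $\theta$ contains exactly one region of $\theta'$, which is dense in it. Open convex sets with the same closure are equal, so the regions coincide. Thus $\bigcup_iH_i'=K$, and $\theta'$ satisfies (N1). ∎

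### A.7 Proof of Proposition 4

Suppose that the rows of $(I-LG)^{-1}W_1$ indexed by $J$ are dependent, where $|J|\le k$. Then there is a nonzero vector $\eta$ supported on $J$ such that
$$v^\top=\eta^\top(I-LG)^{-1}$$
satisfies $v\neq0$ and $v^\top W_1=0$.

(A) Let $J^*$ consist of $J$ and its ancestors. The rows of $I-LG$ indexed by $J^*$ are supported on $J^*$. By block triangularity, the same holds for the inverse. So $v$ is supported on $J^*$, contradicting the independence of those rows of $W_1$.

(B) For $j\notin J$ we have $v_j=G_{jj}\sum_lv_lL_{lj}$. Therefore
$$\sum_{j\notin J}|v_j|\le\rho\|v\|_1 .$$
Next we use the standard coherence estimate from sparse recovery [7]. Taking the inner product of $\sum_lv_lw_l=0$ with $w_j$ gives $|v_j|\le\mu(\|v\|_1-|v_j|)$, that is,
$$|v_j|\le\frac{\mu}{1+\mu}\|v\|_1 .$$
Sum this bound over $j\in J$ and add the previous one. We obtain $1\le\rho+k\mu/(1+\mu)$, a contradiction. ∎
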